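# Optimal patchability bounds for general weight distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be the least total weight of a member of a set family whose ground elements carry i.i.d. copies of a non-negative weight $X$, and let $m$ be its median. Suppose that every nearly complete member can be completed at cost $\lambda\le m$ using fresh weights. Larsson Danielsson showed that the relative fluctuations of $M$ are then $O((\lambda/m)^{q/(q+1)})$, provided that $X$ has a splitting property $A(q)$.

We determine how far the assumption on $X$ can be relaxed. We characterise the distributions for which $\lambda=o(m)$ forces sharp concentration, and for every distribution we find the optimal constant in the splitting step of the proof. For weights with $\mathbb P(X\le t)$ of order $t^q$ near $0$, we prove two sharp results on the mean deviation of $M$. A finite moment of order $\min(2,q+1)$ gives the exponent $q/(q+1)$, and we construct examples showing that no lower moment does. For tails of order $t^{-\gamma}$ with $\gamma>1$, the optimal exponent is $\min(q/(q+1),\,2-2/\gamma)$.

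## 1 Introduction

### 1.1 Minimum weight problems and patches

Let $\mathcal F$ be a non-empty family of subsets of a finite set $S$. Give the elements of $S$ independent weights $X_i$, distributed as a non-negative random variable $X$ that is not almost surely zero. Write
$$X_G:=\sum_{i\in G}X_i,\qquad M=M(\mathcal F):=\min_{F\in\mathcal F}X_F .$$
The random assignment and minimum spanning tree problems are of this form. Throughout, $m$ is the smallest median of $M$, and $\ell:=\max_{F\in\mathcal F}|F|$.

Larsson Danielsson [7] gave a general criterion for $M$ to be concentrated. A set $P$ is a *$G$-patch* if $G\cup P$ contains a member of $\mathcal F$. Let $\rho(G)$ and $\operatorname{Patch}(G)$ be the least size and the least weight of a $G$-patch, and for an integer $r\ge1$ let $\mathcal B_r:=\{G:\rho(G)\le r\}$. A fixed set $G$ is *$(\lambda,\varepsilon)$-patchable* if $\mathbb P(\operatorname{Patch}(G)>\lambda)\le\varepsilon$. The family is *$(r,\lambda,\varepsilon)$-patchable* if this holds for all $G\in\mathcal B_r$.

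The weights in [7] satisfy an assumption called $A(q)$. It requires that for each $s\in(0,1)$, $X$ is stochastically dominated by $\min(\alpha Y,\beta Z)$, where $Y,Z$ are independent copies of $X$, $\alpha=(1-s)^{-1/q}$ and $\beta=s^{-1/q}$. Put $a:=q/(q+1)$, and suppose that $\mathcal F$ is $(r,\lambda,\varepsilon)$-patchable with
$$r\ge\sqrt{8\ell\log(1/\varepsilon)}.\tag{1}$$
Theorem 2.5 of [7] says that under $A(q)$, if $\mathbb P(M\le L)\ge\varepsilon$, then
$$\mathbb P\big(M\le (L^a+\lambda^a)^{1/a}\big)\ge1-2\varepsilon.\tag{2}$$
(We give the hypothesis on $L$ as it is used in the proof there and restated in [5].) For $\lambda\le m$, the relative fluctuations of $M$ are therefore $O((\lambda/m)^a)$.

Assumption $A(q)$ is restrictive. If $X$ is uniform on $[0,1]\cup[2,3]$, the domination fails whenever $\alpha\le3/2$. If $X$ has a power tail, it fails for all $\alpha$ and $\beta$. We ask what patchability implies without it, and we show by examples that our answers are best possible.

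### 1.2 Earlier work

The proof of (2) combines Talagrand's inequality [8] with Walkup's device [9] of splitting each element into a green and a red copy. The method was developed for $H$-factors by Federico and Larsson Danielsson [3], and applied to spanning spheres in [5]. Section 5 of [7] points out that the behaviour of $X$ near $0$ does not guarantee $A(q)$. It suggests a remedy to be tried family by family, following [3]: remove the expensive elements and patch with cheap ones. Our Lemma 4.4 builds on that suggestion.

Two of our other tools have antecedents. Lemma 4.1 tests each element against a deterministic outside option. This idea underlies Whittle's bound for bandit processes [10] and the surrogate costs of Chawla, Christou, Harlev and Scully [2], and our lemma is a two-round relative of their bounds. Lemma 4.2 is a standard Efron–Stein computation, in the spirit of the first passage percolation bounds of Kesten [6] and Aldous [1].

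### 1.3 Notation

We write $x\wedge y=\min(x,y)$, $p(t)=\mathbb P(X\le t)$ and $\bar p=1-p$. The quantile function is $Q(u)=\inf\{t:p(t)\ge u\}$, and we take $X_i=Q(U_i)$ with $U_i$ uniform on $(0,1)$. Let
$$I(u):=\int_0^uQ,\qquad J(t):=\mathbb E[X;\,X<t],\qquad g_\alpha(t):=\mathbb E(\alpha X\wedge t),\qquad g:=g_1 .$$
Positive constants $c,C$ may depend on the distribution but never on the family, and $\asymp$ denotes equality up to such constants. "Whp" means with probability tending to $1$.

## 2 Results

### 2.1 The optimal red-green bound

**Definition 2.1.** A pair $(\alpha,\beta)\in[1,\infty)^2$ is *admissible* for $X$ if
$$g(t)\le g_\alpha(g_\beta(t))\qquad\text{for all }t\ge0 .$$
Let $\Phi(L,\lambda)$ be the infimum of $\alpha L+\beta\lambda$ over admissible pairs, or $\infty$ if there are none.

By Jensen's inequality the pairs in $A(q)$ are admissible, so $A(q)$ gives $\Phi(L,\lambda)\le(L^a+\lambda^a)^{1/a}$. For an arbitrary distribution, $\Phi$ is the exact price of choosing a set with one sample of the weights and patching it with another.

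**Theorem 2.2.** *Let $X$ have any distribution.*

(a) *Let $\mathcal G$ be a family with $\mathbb P(M(\mathcal G)>L)\le\varepsilon$, all of whose members are $(\lambda,\varepsilon)$-patchable with respect to $\mathcal F$. Then for all $t>0$,*
$$\mathbb E(M(\mathcal F)\wedge t)\le\Phi(L,\lambda)+2\varepsilon t .$$

(b) *For any $\theta,\varepsilon>0$ and $0<c<\Phi(1,\theta)$, there are $\mathcal F$, $\mathcal G$ and $L>0$ satisfying these hypotheses with $\lambda=\theta L$, for which $\mathbb P(M(\mathcal F)>cL)\ge1-\varepsilon$.*

The family $\mathcal G$ in (b) need not be of the form $\mathcal B_r$. When $p(t)\sim t^q$, we also show that the function in (2) itself cannot be lowered (Proposition 5.1). Taking $\mathcal G=\mathcal B_r$ in (a) gives the following.

**Corollary 2.3.** *Let $X$ have any distribution. If $\mathcal F$ is $(r,\lambda,\varepsilon)$-patchable, (1) holds, $\varepsilon\le1/2$ and $m>0$, then*
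$$\mathbb E\min\big(1,|M/m-1|\big)\le\Phi(1,\lambda/m)-1+6\varepsilon .$$

### 2.2 Distributions for which patchability implies concentration

A *patchable sequence* is a sequence of $(r,\lambda,\varepsilon)$-patchable families satisfying (1), with $m>0$, $\varepsilon\to0$ and $\lambda=o(m)$. The distribution of $X$ is fixed along the sequence.

**Theorem 2.4.** *We have $M/m\to1$ in probability along every patchable sequence if and only if both of the following hold.*

- $(C_0)$ *$X>0$ almost surely, and $Q(2u)=O(Q(u))$ as $u\to0$.*
- $(C_\infty)$ *$t\,\mathbb P(X\ge t)=o(J(t))$ as $t\to\infty$.*

*If either fails, there is a counterexample in which each family consists of all subsets of $S$ of one size.*

Condition $(C_\infty)$ holds whenever $\mathbb EX<\infty$. It also holds for some weights of infinite mean, such as the modulus of a Cauchy variable.

### 2.3 The optimal exponent

Say that $X$ satisfies $D(q)$ if $p(t)\asymp t^q$ for $0<t\le1$. This includes all weights of pseudo-dimension $q$ in the sense of [7]. Say that $X$ *admits the exponent $\kappa$* if there is a constant $C$ such that
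$$\mathbb E|M-m|\le Cm\,(\lambda/m)^\kappa$$
for every $(r,\lambda,1/2)$-patchable family with $r\ge\sqrt\ell$ and $0<\lambda\le m$.

**Theorem 2.5.** *Let $q,s>0$. The conditions $D(q)$ and $\mathbb EX^s<\infty$ guarantee that $X$ admits the exponent $q/(q+1)$ if and only if $s\ge\min(2,q+1)$.*

**Theorem 2.6.** *Let $X$ satisfy $D(q)$. Then $X$ admits no exponent larger than $q/(q+1)$. If moreover $\bar p(t)\asymp t^{-\gamma}$ for $t\ge1$, where $\gamma>1$, then the largest exponent that $X$ admits is*
$$\min\Big(\frac q{q+1},\ 2-\frac2\gamma\Big).$$

For instance, when $q=1$ the bound $\sqrt{\lambda m}$ survives a power tail exactly when $\gamma\ge4/3$. It nevertheless fails for some lighter, irregular tails, and finite variance is the weakest condition of the form $\mathbb EX^s<\infty$ that excludes them.

The upper bounds here concern the mean deviation, and we do not claim the dependence on $\varepsilon$ in (2) for general weights. The counterexamples meet the patchability hypothesis of [7] for any fixed $\varepsilon$, and their deviations occur with probability bounded away from $0$.

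### 2.4 Proof strategy

The red-green split couples all the weights before any set has been chosen. We instead merge the green and red copies one element at a time, allowing the choice of set to change after each step. Admissibility ensures that no step increases the expected cost. Its Legendre dual is an inequality about sums of order statistics, which supplies the matching examples.

To find the exponent, we apply this comparison to weights truncated at a level $T$. If patching $r$ holes is much cheaper than $rT$, an optimal set can afford only $O(r)$ heavy elements. We then estimate the fluctuations due to light and heavy elements separately.

## 3 Applications

### 3.1 Changing the weight distribution

Let $V:=U^{1/q}$, with $U$ uniform. Section 5 of [7] discusses when weights of pseudo-dimension $q$ can be replaced by $V$. Ordinary patchability gives a general sufficient condition, proved in Section 4.

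**Corollary 3.1.** *Consider a sequence of families which, with the weights $V$, have median $m$ and are $(r,\lambda,1/2)$-patchable. Assume that*
$$r\ge\sqrt\ell,\qquad 0<\lambda=o(m),\qquad m\lambda^q=o(r^{q+1}).$$
*Then $M/m\to1$ in probability for every weight distribution with $\mathbb EX<\infty$ and $p(t)\sim t^q$ as $t\to0$.*

The last $o$ cannot be replaced by $O$. For the family of all $\lfloor N/2\rfloor$-subsets of $[N]$ we can take $r\asymp\sqrt N$ and $\lambda\asymp r(r/N)^{1/q}$, so that $m\lambda^q\asymp r^{q+1}$. Here $M/N\to I(1/2)$, which depends on the distribution.

### 3.2 Minimum spanning 2-sphere

Give i.i.d. weights to the triples of an $n$-set, and let $\mathcal F$ consist of the spanning triangulated 2-spheres, so that $\ell=2n-4$. For uniform weights, Theorem 1.1 and Lemma 6.3 of [5] give $m\asymp\sqrt n$, and patchability with $r=\lceil\sqrt{2n}\rceil$ and $\lambda=O(r^{3/4}n^{-1/12})$. Thus $\lambda=o(m)$ and $m\lambda=O(n^{19/24})=o(r^2)$. By Corollary 3.1, the minimum weight is asymptotic in probability to the same $m$ for every distribution with finite mean and $p(t)\sim t$.

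## 4 Proofs of the upper bounds

We first state the tools, then deduce the upper bounds, and prove the tools at the end of the section.

**Lemma 4.1.** *Let $(\alpha,\beta)$ be admissible, let $Y,Z$ be independent copies of the weight vector, and let $G\subseteq S$ be a function of $Y$. Then for $0<t\le\infty$,*
$$\mathbb E(M\wedge t)\le\mathbb E\big[(\alpha Y_G+\beta\operatorname{Patch}_Z(G))\wedge t\big],$$
*where $\operatorname{Patch}_Z$ is computed with the weights $Z$.*

**Claim 1.** *Suppose that $1\le\alpha\le2$, $\beta\ge1$, $p(B/\beta)\le1/2$ and*
$$t\,p(t/\beta)\,\bar p(t/2)\le(\alpha-1)J(t/4)\qquad\text{for }0<t\le B.$$
*Then $(\alpha,\beta)$ is admissible for $X\wedge B'$ whenever $0<B'\le B$.*

Let $M_R$ be the optimum for the weights $X_i\wedge R$. Choose an optimal set as a function of these weights, and let $k_R$ count its elements with $X_i\ge R$. Evaluating optimal sets at another truncation level gives
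$$Tk_{2T}\le M_{2T}-M_T\le Tk_T .\tag{3}$$
Conditioning on the weights truncated at $2T$, we deduce that
$$\mathbb E(M-M_{2T})\le T^{-1}\,\mathbb E[X-2T\mid X\ge2T]\ \mathbb E(M_{2T}-M_T),\tag{4}$$
where conditioning on a null event is read as giving $0$.

**Lemma 4.2.** *For each $R>0$ there are thresholds $\sigma_i\in[0,R]$, with $\sigma_i$ independent of $X_i$, such that $i$ belongs to every optimal set for $M_R$ if $X_i<\sigma_i$. The sum $\nu$ of their laws satisfies*
$$\int J\,d\nu\le\mathbb EM_R,\qquad \operatorname{Var}M_R\le\int\operatorname{Var}(X\wedge t)\,d\nu(t),$$
$$\mathbb P(M\ne M_R)\le\nu(\{R\})\,\bar p(R),\qquad \mathbb E(M-M_R)\le\nu(\{R\})\,\mathbb E(X-R)_+ .$$

**Lemma 4.3.** *Assume $D(q)$ and $\mathbb EX<\infty$. The means and medians of $M$ under the weights $X$ and $V$ are all within constant factors of each other. If $\mathcal F$ is $(r,\lambda,1/2)$-patchable under either distribution and $\rho(G)\le jr$ for an integer $j$, then $\mathbb E\operatorname{Patch}(G)\le Cj^{1+1/q}\lambda$ under both.*

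**Lemma 4.4.** *Assume $D(q)$ and $\mathbb EX<\infty$. There is a constant $c_1>0$ with the following property. Let $\mathcal F$ be $(r,\lambda,1/2)$-patchable with $r\ge\sqrt\ell$, and let $\alpha,\beta,B$ be as in Claim 1. If $0<2T\le B$ and $(\alpha-1)m+\beta\lambda\le c_1rT$, then*
$$\mathbb E(M_B-M_T)\le CrT\qquad\text{and}\qquad\mathbb E|M_T-\mathbb EM_T|\le CrT .$$

We will often use that $m$ minimises $x\mapsto\mathbb E|M-x|$.

**Proof of Theorem 2.2(a).** In Lemma 4.1, let $G$ minimise $Y_G$ over $\mathcal G$. With probability at least $1-2\varepsilon$, both $Y_G\le L$ and $\operatorname{Patch}_Z(G)\le\lambda$. Hence $\mathbb E(M\wedge t)\le\alpha L+\beta\lambda+2\varepsilon t$ for every admissible pair. ∎

**Proof of Corollary 2.3.** Let $L\le m$ be the least number with $\mathbb P(M\le L)\ge\varepsilon$. We first show, as in [7], that the event $A=\{M(\mathcal B_r)>L\}$ has probability at most $\varepsilon$. If a weight vector $x$ has $x_F\le L$ for some $F\in\mathcal F$, then every vector in $A$ differs from $x$ in more than $r$ coordinates of $F$. So $x$ has convex distance at least $r/\sqrt\ell$ from $A$. Talagrand's inequality [8, Theorem 4.1.1] gives $\mathbb P(A)\,\mathbb P(M\le L)\le e^{-r^2/(4\ell)}\le\varepsilon^2$.

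Now apply Theorem 2.2(a) with $t=2m$. Since $\Phi(L,\lambda)-L\le m(\Phi(1,\lambda/m)-1)$ and $\mathbb E(L-M)_+\le\varepsilon m$,
$$\mathbb E|(M\wedge2m)-L|=\mathbb E(M\wedge2m)-L+2\mathbb E(L-M)_+\le m\big(\Phi(1,\lambda/m)-1+6\varepsilon\big).$$
As $m$ is a median of $M\wedge2m$, we may replace $L$ by $m$ on the left. ∎

**Proof of sufficiency in Theorem 2.4.** By $(C_0)$ there is $K\ge2$ with $Q(2u)\le KQ(u)$ for $u\le1/4$. Consequently
$$p(Kt)\ge2p(t)\qquad\text{whenever }p(t)\le1/4.\tag{5}$$
If $p(s/K)\le1/4$, this gives $\mathbb E[X;X\le s]\ge sp(s)/(2K)$. Otherwise $\mathbb E[X;X\le s]\ge I(1/4)>0$. Letting $s\uparrow t$, we obtain
$$J(t)\ge c\,(t\wedge1)\,\mathbb P(X<t).\tag{6}$$
By passing to subsequences, it suffices to treat two cases.

*The medians are bounded.* Fix $B$ with $2m\le B$ throughout. Truncating the weights at $B$ preserves patchability, $m$ and $M\wedge2m$. By Corollary 2.3, it is enough to find, for each $\alpha\in(1,2]$, a $\beta$ such that $(\alpha,\beta)$ is admissible for $X\wedge B$.

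By (6), $J(t/4)\ge c_B\,t\,p(t/8)$ for $t\le B$. Choose $j\ge1$ with $2^{-j}\le c_B(\alpha-1)$, and then $\beta\ge8K^j$ with $p(B/\beta)\le2^{-j}/4$. Iterating (5) gives $p(t/8)\ge2^jp(t/\beta)$ for $t\le B$, so Claim 1 applies.

*The medians tend to infinity.* We have $\operatorname{Var}(X\wedge t)\le CtJ(t)$ for all $t$. For bounded $t$ this follows from (6), as the variance is at most $t^2\,\mathbb P(X<t)$. For large $t$ the variance is at most $tg(t)\le2tJ(t)$, by $(C_\infty)$.

Fix a small $\eta>0$ and put $R=\eta m$. Lemma 4.2 gives $\operatorname{Var}M_R\le C\eta m\,\mathbb EM_R$. Since $\mathbb P(M_R\le m)\ge1/2$, Chebyshev's inequality forces $\mathbb EM_R\le2m$. The lemma and $(C_\infty)$ then give
$$\mathbb P(M\ne M_R)\le2m\,\bar p(R)/J(R)=o(1).$$
So $|M-\mathbb EM_R|\le\eta^{1/4}m$ with probability $1-O(\sqrt\eta)-o(1)$. This interval must contain $m$, and $\eta$ was arbitrary. ∎

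**Proof of the upper bounds in Theorems 2.5 and 2.6.** Let $\theta=\lambda/m$. Since $\mathbb EM\le Cm$ by Lemma 4.3, we may assume that $\theta$ is below any given positive constant. Also $m\le2\ell\,\mathbb EX$, so $r\ge c\sqrt m$.

Condition $D(q)$ gives $J(t)\ge c(t\wedge1)^{q+1}$, and $\operatorname{Var}(X\wedge t)\le Ct^{q+2}$ for $t\le1$. Hence for $R\ge1$,
$$\operatorname{Var}(X\wedge t)\le C\,\mathbb E(X\wedge R)^2\,J(t)\qquad\text{for }t\le R.\tag{7}$$
Lemma 4.2 now yields a bound that does not use patchability:
$$\mathbb E|M-m|\le C\sqrt{m\,\mathbb E(X\wedge R)^2}+Cm\,\mathbb E(X-R)_+ .\tag{8}$$

*Step 1: parameters.* We fix $\gamma\in[1,q+1]$ with $\bar p(t)\le Ct^{-\gamma}$, according to which hypothesis is in force.

1. If we assume $\mathbb EX^2<\infty$, take $\gamma=1$.
2. If we assume $q<1$ and $\mathbb EX^{q+1}<\infty$, take $\gamma=q+1$.
3. For a power tail, let $\gamma$ be the smaller of the tail index and $2(q+1)/(q+2)$.

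Put $b=1-1/\gamma$. The required exponent is $a$ in the first two cases, and $2b\le a$ in the third.

By the lower bound on $J$, there are constants $C_2,C_3$ such that Claim 1 applies whenever
$$B\ge1,\qquad\beta\ge C_2B,\qquad\alpha=1+C_3B^{1+q-\gamma}\beta^{-q}.\tag{9}$$
Define $T,\beta,B$ by
$$\min(T^{1+q},T^\gamma)=C_4\frac{m\lambda^q}{r^{1+q}},\qquad\beta=\frac{c_1rT}{2\lambda},\qquad B=2\max(T,1),\tag{10}$$
and define $\alpha$ by (9). If $C_4$ is large enough, then $(\alpha-1)m\le c_1rT/2$. So Lemma 4.4 applies as soon as $\beta\ge C_2B$.

*Step 2: $T\le1$.* Here $rT\asymp m\theta^a$, $B=2$ and $\beta\asymp\theta^{a-1}$, so $\beta\ge C_2B$. Use Lemma 4.4, and then (4) with $1$ in place of $T$. Since $M_2-M_1\le M_2-M_T$, we obtain
$$\mathbb E(M-M_T)\le Cm\theta^a,\qquad\mathbb E|M-m|\le Cm\theta^a.\tag{11}$$
With $\gamma=1$, this step needs only $D(q)$ and $\mathbb EX<\infty$.

*Step 3: $T>1$, and the moment conditions.* Now (10) gives $m\theta^a\ge cr\ge c\sqrt m$. In case 1, letting $R\to\infty$ in (8) finishes the proof.

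In the other two cases $1<\gamma<2$. Put $z=\lambda/\sqrt m=\theta\sqrt m$. Then $\beta/T\ge c/z$, so there is a constant $c_0\le1$ such that $\beta\ge2C_2T$ whenever $z<c_0$. If $z\ge c_0$, then $m\ge c_0^2\theta^{-2}\ge1$, and (8) with $R=m^{1/\gamma}$ gives
$$\mathbb E|M-m|\le Cm^{1-b}\le Cm\theta^{2b}.$$
This suffices in both cases, as $b=a$ in case 2. So assume $z<c_0$.

In case 2 we still have $rT\asymp m\theta^a$ and $\beta\asymp\theta^{a-1}$. As $\alpha$ does not depend on $B$, we may apply Lemma 4.4 with the larger value $B=\beta/C_2$. By Lemma 4.2,
$$\mathbb E(M-M_B)\le Cm\,\mathbb E(X-B)_+\le CmB^{-q}\le Cm\theta^a,$$
which settles this case.

*Step 4: power tails.* We have $\bar p(x)\le C(x/t)^{-\gamma}\bar p(t)$ for $x\ge t\ge1$. Lemma 4.4 and (4) give $\mathbb E(M-M_T)\le CrT$.

Choose a constant $K>2$ with $\mathbb P(2T<X<KT)\ge\bar p(2T)/2$. Apply Lemma 4.2 with $R=Kr^{1/\gamma}T$, and let $n_*=\nu([KT,R])$. Each $i$ with $2T<X_i<KT\le\sigma_i$ lies in the optimal set for $M_R$, and contributes at least $T$ to $M_R-M_T$. Therefore $n_*\bar p(2T)\le Cr$, and so
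$$n_*\bar p(x)\le CrT^\gamma x^{-\gamma}\le C(R/x)^\gamma\qquad\text{for }x\ge2T.$$
By (7) at level $KT$, for all $t\le R$,
$$\operatorname{Var}(X\wedge t)\le CT^{2-\gamma}J(t)+\mathbf 1_{\{t\ge KT\}}\int_{KT}^R2x\,\bar p(x)\,dx .$$
Thus $\operatorname{Var}M_R\le CmT^{2-\gamma}+CR^2$, and $\mathbb E(M-M_R)\le n_*\int_R^\infty\bar p\le CR$.

From (10) and $r\ge c\sqrt m$ we get $T^\gamma\le Cz^{1+q}/\theta$ and $R^\gamma\le Cmz^q$. Substituting,
$$\frac{\mathbb E|M-m|}{m}\le C\,\frac\theta z\Big(\frac{z^{1+q}}\theta\Big)^{1/\gamma-1/2}+C\Big(\frac\theta z\Big)^{2b}z^{q/\gamma}.$$
Since $T>1$, we have $c\theta^{1/(1+q)}\le z\le1$. Both terms are monomials in $z$, so it is enough to check the endpoints. At $z=1$ their orders are $\theta^{1/2+b}$ and $\theta^{2b}$. At $z\asymp\theta^{1/(1+q)}$ they are $\theta^a$ and $\theta^{a(1+b)}$. All four are at most $\theta^{2b}$, because $2b\le a<1$. ∎

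**Proof of Corollary 3.1.** By Lemma 4.3 and Markov's inequality, under the weights $X$ the families are $(r,C\lambda,1/2)$-patchable and have median $\asymp m$. The level $T$ in (10) therefore tends to $0$ for both distributions. Take the larger of the two levels. By (11), $\mathbb E(M-M_T)=o(m)$ for both distributions, and $\mathbb E|M-m|=o(m)$ for $V$. Finally, $(Q(u)\wedge T)/(u^{1/q}\wedge T)\to1$ uniformly in $u$ as $T\to0$, so the two truncated optima have ratio $1+o(1)$. ∎

**Proof of Lemma 4.1.** First let $w$ be a bounded, continuous, concave, non-decreasing function on $[0,\infty)$. Then $w(x)=w(0)+\int(x\wedge s)\,d\mu(s)$ for a positive measure $\mu$. A minimum of two integrals is at least the integral of the minimum, and $g_\beta(s)\le s$. Hence
$$\mathbb E\min\big(w(\alpha Y_1),\,\mathbb Ew(\beta Z_1)\big)\ge w(0)+\int g_\alpha(g_\beta(s))\,d\mu(s)\ge\mathbb Ew(X).\tag{12}$$

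By monotone convergence we may assume $t<\infty$. Identify $S$ with $[N]$, and let $f(x)=t\wedge\min_{F\in\mathcal F}x_F$. For $H\subseteq S$, set $W_i^H=\alpha Y_i$ if $i\in H$, and $W_i^H=\beta Z_i$ otherwise. With the $X_i$ independent of $Y$ and $Z$, define
$$E_k:=\mathbb E_{X,Y}\min_{H\subseteq\{k+1,\dots,N\}}\mathbb E_Z\,f(X_1,\dots,X_k,W^H_{k+1},\dots,W^H_N).$$
Then $E_N=\mathbb E(M\wedge t)$. Taking $H=G$ and a cheapest patch disjoint from $G$ shows that $E_0$ is at most the right-hand side in the lemma. It remains to prove that $E_k\le E_{k-1}$.

Condition on $X_1,\dots,X_{k-1}$ and $Y_{k+1},\dots,Y_N$. For $H\subseteq\{k+1,\dots,N\}$ let
$$w_H(x)=\mathbb E_Z\,f(X_1,\dots,X_{k-1},x,W^H_{k+1},\dots,W^H_N),\qquad w=\min_Hw_H .$$
This $w$ has the properties required for (12), and the conditional value of $E_k$ is $\mathbb Ew(X)$. In $E_{k-1}$, the minimum over sets containing $k$ is $w(\alpha Y_k)$. The minimum over the other sets is $\min_H\mathbb Ew_H(\beta Z_k)\ge\mathbb Ew(\beta Z_k)$. Now apply (12). ∎

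**Proof of Claim 1.** Let $t\le B$ and $s=g_\beta(t)$. Then $0\le t-s\le tp(t/\beta)\le t/2$, and so
$$g(t)-g(s)=\int_s^t\bar p\le t\,p(t/\beta)\,\bar p(t/2)\le(\alpha-1)J(s/\alpha)\le g_\alpha(s)-g(s).$$
Truncation at $B'$ leaves $g,g_\alpha,g_\beta$ unchanged on $[0,B']$. Beyond $B'$ it makes $g$ constant, while $g_\alpha\circ g_\beta$ is non-decreasing. ∎

**Proof of Lemma 4.2.** Separating the sets that contain $i$ from those that do not, write $M_R=\min(A_i+(X_i\wedge R),A_i')$. Here $A_i,A_i'\in[0,\infty]$ depend only on the other weights. Put $\sigma_i=R\wedge(A_i'-A_i)_+$, so that
$$M_R=(A_i\wedge A_i')+(X_i\wedge\sigma_i).$$
The Efron–Stein inequality gives the variance bound. If $X_i<\sigma_i$, then $i$ is in every optimal set, which gives $\int J\,d\nu\le\mathbb EM_R$. If $X_i>R$ and $i$ is in an optimal set, then $\sigma_i=R$. Hence $M-M_R\le\sum_i\mathbf 1_{\{\sigma_i=R\}}(X_i-R)_+$, and the other two bounds follow. ∎

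**Proof of Lemma 4.3.** We use a superscript for the weights $V$. Since $(1-x/j)^j\ge1-x$ on $[0,1]$, $V$ is stochastically dominated by $j^{1/q}$ times the minimum of $j$ independent copies of $V$. As in [7, Section 7], it follows that $\mathbb P(M^V>j^{1/q}m^V)\le2^{-j}$, and so $\mathbb EM^V\le Cm^V$.

By $D(q)$ we have $Q(u)\wedge1\asymp u^{1/q}$. As the mean is finite, $\mathbb E[X\mid X\wedge1]\le C(X\wedge1)$. Thus
$$m\le2\mathbb EM\le C\,\mathbb EM_1\le C'\,\mathbb EM^V\le C''m^V\le C'''m .$$
This also applies to $\operatorname{Patch}(G)$, which is itself the optimum of a family. That settles $j=1$, and reduces the general case to the weights $V$.

If $\rho(G)\le jr$, choose $H$ with $|H|\le(j-1)r$ and $G\cup H\in\mathcal B_r$. Any $(G\cup H)$-patch $P$ satisfies $\rho(G\cup P)\le(j-1)r$. So $j$ rounds, each with a new copy of the weights, complete $G$ at expected total cost at most $Cj\lambda$. The domination above costs a further factor $j^{1/q}$. ∎

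**Proof of Lemma 4.4.** For independent weights in $[0,R]$ and sets of size at most $\ell$, Talagrand [8, Theorem 8.1.1] shows that the optimum differs from its median by at least $x$ with probability at most $4\exp(-x^2/(4\ell R^2))$. So $M_T$ and $M_{2T}$ are within $CrT$ of their medians in $L^{1+1/q}$. This gives the second assertion.

Apply Lemma 4.1 to $X\wedge T$, where $G$ is the optimal set with $k_T\wedge r$ elements of weight $T$ removed. By Lemma 4.3,
$$\mathbb EM_T\le\alpha\big(\mathbb EM_T-T\,\mathbb E(k_T\wedge r)\big)+C\beta\lambda .$$
Hence $rT\,\mathbb P(k_T\ge r)\le Cc_1rT$. For small $c_1$, (3) then shows that $M_{2T}-M_T\le rT$ with probability at least $1/2$. The two medians therefore differ by at most $CrT$, and so
$$T\,\|k_{2T}\|_{1+1/q}\le\|M_{2T}-M_T\|_{1+1/q}\le CrT .$$

Now apply Lemma 4.1 to $X\wedge B$, where $G$ is the optimal set for $M_{2T}$ with all its $k_{2T}$ truncated elements removed. By Lemma 4.3,
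$$\mathbb EM_B\le\alpha\,\mathbb EM_{2T}+C\beta\lambda\,\mathbb E\lceil k_{2T}/r\rceil^{1+1/q}\le\mathbb EM_T+CrT .\qquad∎$$

## 5 Lower bounds

Let $\mathcal U_{k,N}$ be the family of all $k$-subsets of $[N]$. We use the law of large numbers for trimmed sums: if $k/N\to u<1$, then $M(\mathcal U_{k,N})/N\to I(u)$ in probability.

### 5.1 Optimality of the red-green bound

**Proof of Theorem 2.2(b).** For $u,v\in[0,1)$ put $w=u+(1-u)v$. Suppose that a pair $(\alpha,\beta)\in[0,\infty)^2$ satisfies
$$I(w)\le\alpha I(u)+\beta(1-u)I(v)\qquad\text{for all }u,v.\tag{13}$$
Taking $v=0$ or $u=0$ shows that $\alpha,\beta\ge1$. Moreover,
$$g(t)\le I(w)+(1-w)t\le\alpha I(u)+(1-u)\big[\beta I(v)+(1-v)t\big].$$
Since $g_\alpha(s)=\inf_u[\alpha I(u)+(1-u)s]$, the infimum of the right-hand side is $g_\alpha(g_\beta(t))$. So the pair is admissible.

It follows that every point of the triangle $\{\alpha,\beta\ge0:\alpha+\theta\beta\le c\}$ violates (13). By compactness, finitely many pairs $(u_j,v_j)$ suffice to witness this. By the minimax theorem, a single convex combination of these inequalities is violated on the whole triangle. Let $\pi_j>0$ be its coefficients, and put
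$$\xi_1=\sum_j\pi_jI(u_j),\qquad\xi_2=\sum_j\pi_j(1-u_j)I(v_j),\qquad\xi_3=\sum_j\pi_jI(w_j).$$
Evaluating at the corners, we find $L_0$ with $\max(\xi_1,\xi_2/\theta)<L_0<\xi_3/c$.

Take disjoint pools $S_j$ of sizes $\lfloor\pi_jn\rfloor$. Let $\mathcal G$ consist of the sets with exactly $\lfloor u_j|S_j|\rfloor$ elements in each $S_j$, and define $\mathcal F$ in the same way with $w_j$. The law of $\operatorname{Patch}(G)$ is the same for all $G\in\mathcal G$. In probability,
$$M(\mathcal G)/n\to\xi_1,\qquad\operatorname{Patch}(G)/n\to\xi_2,\qquad M(\mathcal F)/n\to\xi_3 .$$
Take $L=L_0n$ with $n$ large. ∎

**Proposition 5.1.** *Let $p(t)\sim t^q$ as $t\to0$, let $\theta>0$, and let $1\le c<(1+\theta^a)^{1/a}$. For all sufficiently small $\varepsilon$ there are $L>0$ and an $(r,\theta L,\varepsilon)$-patchable family satisfying (1), with $\mathbb P(M\le L)\ge\varepsilon$ and $\mathbb P(M>cL)\ge1/2$.*

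**Proof.** Fix $L>0$ with $p(cL)<1/4$, and $L_0<L$ with $(1+\theta^a)^{1/a}L_0>cL$. For $1\ll j\ll N$, the $j$ smallest of $N$ weights have sum asymptotic in probability to $aj^{1/a}N^{-1/q}$. Choose $k$ with $ak^{1/a}N^{-1/q}\to L_0$.

On $[N]\cup\{e\}$, let a member consist either of $e$ and $k$ elements of $[N]$, or of $\lceil(1+\theta^a)k\rceil$ elements of $[N]$. Then
$$M\to\min\big(L_0+X_e,\ (1+\theta^a)^{1/a}L_0\big)$$
in probability. This gives both probability bounds when $\varepsilon<p((L-L_0)/2)$. With $r=\lceil k^{2/3}\rceil$, any $G\in\mathcal B_r$ can be completed using at most $(\theta^a+o(1))k$ elements of $[N]$. Whp this costs at most $(\theta+o(1))L_0<\theta L$. ∎

### 5.2 Necessity in Theorem 2.4

We use $\mathcal U_{k,N}$ with $k\to\infty$ and $r=\lceil k^{2/3}\rceil$. In each case we show that $M/m$ does not tend to $1$ in probability, while $\operatorname{Patch}(G)/m\to0$ in probability, uniformly over $G\in\mathcal B_r$. Letting $\varepsilon$ and $\lambda/m$ tend to $0$ slowly then gives a patchable sequence.

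*Suppose that $p(0)>0$.* Take $k=\lceil p(0)N+\sqrt N\rceil$. Then $\mathbb P(M=0)$ tends to a limit in $(0,1/2)$, so $m>0$ and concentration fails. An incomplete $G$ omits a linear number of elements, so whp it has a patch of weight $0$.

*Suppose that $X>0$ and $Q(2u)/Q(u)$ is unbounded as $u\to0$.* For each large $k$, choose $u<1/k$ with $Q(2u)\ge(2k)^kQ(u)$. Cutting $[u,2u]$ into $k$ equal pieces gives $v\in[u,2u)$ with $Q(v+u/k)\ge2kQ(v)$. Take $N=\lfloor k/v\rfloor$.

The numbers of $U_i$ below $v$ and below $v+u/k$ are binomial, with mean $k+O(1)$ and variance $(1+o(1))k$. So each of the events $M\le kQ(v)$ and $M\ge2kQ(v)$ has probability at least $1/2-o(1)$.

Whp fewer than $k/2$ of the $U_i$ lie below $v/4$, so $m\ge kQ(v/4)/2$. Among any given $N-k$ elements, whp at least $r$ have $U_i\le v/4$. Thus whp $\operatorname{Patch}(G)\le rQ(v/4)=o(m)$.

*Suppose that $X>0$ and $(C_\infty)$ fails.* Take $k=N$, so that $M=X_1+\dots+X_N$. By the Khinchin–Feller theorem [4, Section VII.7], sums of positive i.i.d. variables can be normalised to tend to $1$ in probability if and only if $(C_\infty)$ holds. So concentration fails.

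A patch costs at most a sum of $r$ weights. Suppose that along a subsequence such a sum exceeds $\eta m$ with probability bounded away from $0$, for some fixed $\eta>0$. Then whp more than $1/\eta$ of $\lfloor N/r\rfloor$ disjoint blocks of size $r$ do so. This gives $M>m$ whp, a contradiction. ∎

### 5.3 Lower bounds in Theorem 2.6

**Claim 2.** *If $y=y(N)$ satisfies $N\bar p(y)=O(1)$ and $N\,\mathbb P(X\ge2y)=\Omega(1)$ as $N\to\infty$, then*
$$\inf_x\mathbb P\big(|X_1+\dots+X_N-x|\ge y/2\big)=\Omega(1).$$

**Proof.** Consider the event that no weight exceeds $y$, and the event that exactly one does and that weight is at least $2y$. Both have probability $\Omega(1)$. The two conditional laws can be coupled to differ in a single, uniformly chosen coordinate. The two sums then differ by at least $y$, so one of them is at distance at least $y/2$ from $x$. ∎

Fix $\varepsilon\le1/2$, and let $r$ be the least integer satisfying (1).

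Assume $D(q)$. Let $u\in(0,1)$ be a continuity point of $Q$, put $t=Q(u)$, and take $\mathcal U_{k,N}$ with $k=\lfloor uN\rfloor$. Let $N_u$ count the $U_i\le u$, and let $X_{(k)}$ be the $k$th smallest weight. Then
$$\Big|M-\sum_i(X_i\wedge t)+(N-k)t\Big|\le|N_u-k|\,|X_{(k)}-t|,$$
which is $o(\sqrt N)$ in probability. By $D(q)$, $X\wedge t$ is not constant. Hence $M$ has non-degenerate Gaussian fluctuations of order $\sqrt N$. On the other hand $m\asymp N$, and we may take $\lambda\asymp r(r/N)^{1/q}$. Then $\lambda/m\to0$ and $m(\lambda/m)^a\asymp\sqrt N$, so no exponent above $a$ is admitted.

Now suppose also that $\bar p(t)\asymp t^{-\gamma}$ with $\gamma>1$, and take $\mathcal U_{N,N}$. Then $m\asymp N$ and we may take $\lambda\asymp\sqrt N$. By Claim 2, with probability $\Omega(1)$ the deviation is at least of order $N^{1/\gamma}\asymp m(\lambda/m)^{2-2/\gamma}$. So no exponent above $2-2/\gamma$ is admitted. ∎

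### 5.4 Lower bound in Theorem 2.5

Let $s<\min(2,q+1)$, and fix $\gamma$ with $\max(s,1)<\gamma<\min(2,q+1)$. Our family has a pool in which a single very heavy element causes large fluctuations. Elements of this pool may be dropped in exchange for extra elements from two other pools. The exchange is cheap with fresh weights. With the original weights it is never profitable, because the cheap elements of those pools are already in use.

*The distribution.* Let $t(n)=n^{2/\gamma-1}$, and take a rapidly increasing sequence of integers $n_j$. For each $j$, give $X$ an atom of mass $n_j^{\gamma-2}$ at $t(n_j)$, and an atom of mass $n_j^{-2}$ at $n_jt(n_j)$. Thus an atom at $x$ has mass $x^{-\gamma}$. Distribute the remaining mass as $U^{1/q}$. We let the sequence grow so fast that:

- the atoms have total mass at most $1/2$, and $\mathbb EX^s<\infty$;
- the atoms with index below $j$ lie below $\log n_j$;
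- the atoms with index above $j$ have total mass $o(n_j^{-2})$.

Then $X$ satisfies $D(q)$.

*The family.* Write $n=n_j$, $t=t(n)$, $d=\lceil n^\gamma\rceil$ and $K=\lceil\log^2n\rceil$. Take disjoint pools with
$$|A_0|=n^2,\qquad|A_1|=10n^2,\qquad|A_2|=4Kn^2 .$$
Let $\phi(0)=0$, and $\phi(h)=\min(Kn+h,4d)$ for $h\ge1$. For $0\le h\le n^2$, a set has *type $h$* if it

- omits exactly $h$ elements of $A_0$,
- omits exactly $8d-\phi(h)$ elements of $A_1$, and
- contains exactly $K(n^2+h)$ elements of $A_2$.

Let $\mathcal F$ consist of the sets of all these types. Then $\ell=O(Kn^2)$, so $r=Kn$ satisfies (1) for any fixed $\varepsilon$ and all large $n$.

*Patching is cheap.* By monotonicity, it suffices to consider a set of type $h$ with at most $r$ elements deleted. It omits $h'\le h+r$ elements of $A_0$, and we complete it to a set of type $h'$. This takes at most $2r+Kn$ elements of $A_1$ and at most $r+Kr$ elements of $A_2$. Both numbers are at most $2K^2n=o(d)$, and each of the two pools has at least $4d$ unused elements. Choosing the cheapest ones costs whp at most
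$$\lambda:=CK^2n\,(K^2n/d)^{1/q}=n^{1-(\gamma-1)/q+o(1)} .$$

*Type 0 is optimal.* Whp the following all hold.

- In $A_0$, at most $K$ weights equal $nt$, at most $2d$ equal $t$, and the rest are at most $\log n$.
- In $A_1$, at least $8d$ weights equal $t$.
- In $A_2$, fewer than $Kn^2$ weights lie below $Q(1/5)$.

On this event, pass from the best set of type $0$ to the best set of type $h\ge1$. The saving in $A_0$ is at most
$$Knt+\min(h,2d)\,t+h\log n\le\phi(h)\,t+h\log n .$$
The extra cost is at least $\phi(h)t$ in $A_1$, and at least $KhQ(1/5)\ge h\log n$ in $A_2$. So whp $M=X_{A_0}+W$, where $W$ depends only on the weights in $A_1\cup A_2$.

*The fluctuations are too large.* Condition on $W$, and apply Claim 2 to $A_0$ with $y=nt/2$. This gives
$$\mathbb P\big(|M-m|\ge n^{2/\gamma}/4\big)=\Omega(1).$$
The pool $A_2$ and the bound $m\le2\ell\,\mathbb EX$ show that $m=n^{2+o(1)}$. Hence
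$$m(\lambda/m)^a=n^{2-(q+\gamma-1)/(q+1)+o(1)} .$$
The difference between the two exponents is
$$\frac2\gamma-2+\frac{q+\gamma-1}{q+1}=\frac{(2-\gamma)(q+1-\gamma)}{\gamma(q+1)}>0 .$$
So the fluctuations exceed $m(\lambda/m)^a$ by a power of $n$, and $X$ does not admit the exponent $a$. ∎
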